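# Fixed Points and Generalized Quasi-Variational Inequalities on Sober Locally Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Himmelberg's fixed point theorem is proved with sobriety in place of the Hausdorff axiom. On a convex set with a locally convex topology for which convex combinations are jointly continuous, every upper semi-continuous map with nonempty compact convex values in a compact sober subspace has a fixed point. When the set is compact, second countable and $T_0$, sobriety is also necessary for the fixed point property to hold on all its closed convex subsets. The theorem contains both Schauder's theorem and a form of the monotone iteration theorem. Two quasi-variational inequalities are solved with it, one under an openness condition and one for order-preserving constraints that are continuous and compact from below only.

## 1. INTRODUCTION

For a set $Y$, we write $2^Y$ for the collection of its nonempty subsets. Compactness includes no separation axiom. A map $S:X\to 2^Y$ is *upper semi-continuous* if $\{x:S(x)\subset U\}$ is open for every open $U$. It is a *Kakutani map* if its values are also compact and convex. Given a constraint map $S$, an operator $T$ and a convex function $h$, the generalized quasi-variational inequality considered here asks for a point $\hat y$ with

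(i) $\hat y\in S(\hat y)$, and

(ii) $\sup_{w\in T(\hat y)}\operatorname{Re}\langle w,\hat y-x\rangle\le h(x)-h(\hat y)$ for all $x\in S(\hat y)$.

Ding and Tan [4] stressed that their minimax inequality, which yields (ii) for a fixed constraint, needs no Hausdorff axiom. To obtain (i) they restored the axiom, because Himmelberg's theorem [8] assumes it. Extensions that weaken local convexity, such as [10, 17], also work in Hausdorff vector spaces. We ask how much separation the fixed point theorem really needs.

For a vector topology the question has little content, since its $T_0$ quotient is Hausdorff. It becomes substantial when only convex combinations are required to be continuous, as in asymmetric normed spaces [2], ordered spaces with one-sided topologies, and spaces of valuations [7, 13]. A net may then have many limits, so a limit of approximate fixed points need not be fixed.

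The answer is *sobriety*. Theorem 1 shows that it suffices, given local convexity and jointly continuous convex combinations. Theorem 2 is a converse for compact second countable $T_0$ spaces of this kind. To our knowledge both are new. Section 5 applies Theorem 1 to ordered Banach spaces and to valuations, and Section 6 returns to quasi-variational inequalities. There we also note that [4, Theorem 6] is false without an additional hypothesis.

## 2. PRELIMINARIES

A *convex structure* on a nonempty set $X$ assigns to each finitely supported probability distribution on $X$ a point, written $\sum t_ix_i$, so that $1x=x$ and
$$\sum_i t_i\Big(\sum_j s_{ij}x_j\Big)=\sum_j\Big(\sum_i t_is_{ij}\Big)x_j .$$
This notion goes back to Stone [19]. Convex subsets of vector spaces are the main examples. Convex sets and the convex hull $\operatorname{co}(A)$ are defined as usual.

We call $X$ a *barycentric space* if it also has a topology for which $(t,x,y)\mapsto(1-t)x+ty$ is continuous on $[0,1]\times X\times X$. It is *locally convex* if every point has a base of convex neighborhoods, which need not be open. Both properties pass to nonempty convex subsets. Simplices, including $[0,1]$ and the standard $n$-simplex $\Delta_n$, carry their usual topology.

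A nonempty set $A$ is *irreducible* if any two open sets meeting $A$ have a common point in $A$. A point $m$ is *generic* for $A$ if $A=\operatorname{cl}\{m\}$. A space is *sober* if every irreducible closed set has exactly one generic point. Hausdorff spaces are sober, and so are closed subspaces of sober spaces; see [6].

We use Wallace's theorem [14, Chap. 5], which needs no separation: an open set containing a finite product of compact sets contains a product of open neighborhoods of those sets. We also use that a universal net which is eventually in every neighborhood of a compact set $Q$ converges to some point of $Q$. Indeed, otherwise $Q$ is covered by finitely many open sets, each of which the net eventually avoids.

**LEMMA 1.** *Let $X$ be a barycentric space.*

(i) *The map $(t,x_0,\dots,x_n)\mapsto\sum t_ix_i$ is continuous on $\Delta_n\times X^{n+1}$.*

(ii) *The set of all limits of a net, or of a filter base, is closed and convex. In particular, irreducible closed sets, and hence closures of points, are convex.*

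*Proof.* (i) For $n\ge1$ the open sets $\{t_j<1\}$ cover $\Delta_n$. On the $j$th set the map equals $t_jx_j+(1-t_j)\sum_{i\ne j}\frac{t_i}{1-t_j}x_i$, so induction applies.

(ii) A limit set is always closed. If $y_\alpha\to a$ and $y_\alpha\to b$, then
$$y_\alpha=(1-t)y_\alpha+ty_\alpha\to(1-t)a+tb.$$
Filter bases are treated through their associated nets. An irreducible closed set is the limit set of the filter base of its nonempty relatively open subsets. ∎

In a locally convex vector space, a convex neighborhood of a compact convex set is obtained by adding a neighborhood of zero. We have no translations, and use Carathéodory's theorem instead.

**LEMMA 2.** *Let $X$ be a locally convex barycentric space and let $Q\subset X$ be nonempty, compact and convex. Every open set $W\supset Q$ contains a convex neighborhood of $Q$.*

*Proof.* Choose convex sets $V_1,\dots,V_n\subset W$ whose interiors cover $Q$. By Lemma 1(i) and Wallace's theorem, there is an open $A\supset Q$ such that every convex combination of $n+1$ points of $A$ lies in $\bigcup_i\operatorname{int}V_i$. We show that $\operatorname{co}(A)\subset\bigcup_iV_i$.

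Let $a_0,\dots,a_N\in A$, and put $\pi(t)=\sum t_ja_j$ for $t\in\Delta_N$. Let $Z$ be the compact set of those $t$ having at most $n+1$ nonzero coordinates. The open sets $\pi^{-1}(\operatorname{int}V_i)$ cover $Z$, so $Z=\bigcup_iZ_i$ with compact sets $Z_i\subset\pi^{-1}(V_i)$. Each $\operatorname{co}(Z_i)$ is compact and lies in $\pi^{-1}(V_i)$.

Suppose that $\pi(t)\notin\bigcup_iV_i$. For each $i$ there is a linear functional $g_i$ with $g_i>g_i(t)$ on $\operatorname{co}(Z_i)$. Carathéodory's theorem in $\mathbb R^n$, applied to $(g_1,\dots,g_n)(\Delta_N)$, gives $t'\in Z$ with $g_i(t')=g_i(t)$ for all $i$. Then $t'$ belongs to no $Z_i$, a contradiction. ∎

Lemma 2 allows us to repeat Cellina's approximation argument [1].

**LEMMA 3.** *Let $X$ be a locally convex barycentric space, $\Delta$ a simplex, and $R:\Delta\to2^X$ a Kakutani map. Every open set $O\subset\Delta\times X$ containing the graph of $R$ contains the graph of a continuous map $g:\Delta\to X$.*

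*Proof.* By Wallace's theorem, Lemma 2 and upper semi-continuity, for each $t\in\Delta$ there are an open neighborhood $G_t$ and a convex set $N_t$ with
$$G_t\times N_t\subset O,\qquad R(G_t)\subset N_t.$$
Choose $\delta>0$ so that every ball $B(s,\delta)$ of $\Delta$ lies in some $G_t$. Take a finite partition of unity $(\beta_j)$ subordinate to balls $B(t_j,\delta)$, choose $y_j\in R(t_j)$, and let $g=\sum\beta_jy_j$. This map is continuous by Lemma 1(i). If $B(s,\delta)\subset G_t$, then $y_j\in N_t$ whenever $\beta_j(s)>0$. Thus $(s,g(s))\in G_t\times N_t$. ∎

The next lemma supplies approximate fixed points without a uniform structure.

**LEMMA 4.** *Let $X$ be a locally convex barycentric space, $S:X\to2^X$ a Kakutani map, and $\mathcal C$ a finite family of convex subsets of $X$. There are $x\in X$ and $y\in S(x)$ such that, for every $C\in\mathcal C$,*
$$y\in\operatorname{int}C\quad\Longrightarrow\quad x\in C.$$

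*Proof.* For each subfamily $\mathcal A\subset\mathcal C$ with nonempty intersection choose $p_{\mathcal A}\in\bigcap\mathcal A$. The empty subfamily is included, with intersection $X$. Let $\Delta$ be a simplex with vertices $e_{\mathcal A}$, and put $\pi(t)=\sum t_{\mathcal A}p_{\mathcal A}$. Let $\Delta_C$ be the face spanned by the $e_{\mathcal A}$ with $C\in\mathcal A$. Then $\pi(\Delta_C)\subset C$.

If the assertion fails, the graph of $S\circ\pi$ lies in the open set
$$O=\bigcup_{C\in\mathcal C}(\Delta\setminus\Delta_C)\times\operatorname{int}C.$$
By Lemma 3, so does the graph of a continuous map $g$. Put
$$\mathcal A(t)=\{C\in\mathcal C:g(t)\in\operatorname{int}C\},\qquad \Psi(t)=\Delta\cap\bigcap_{C\in\mathcal A(t)}\Delta_C .$$
The face $\Psi(t)$ contains $e_{\mathcal A(t)}$. For $t'$ near $t$ we have $\mathcal A(t')\supset\mathcal A(t)$, so $\Psi(t')\subset\Psi(t)$. Hence $\Psi$ is a Kakutani map of a simplex into itself, and Kakutani's theorem [11] gives $t\in\Psi(t)$. This says that $(t,g(t))\notin O$, a contradiction. ∎

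## 3. A FIXED POINT THEOREM

The result to be extended is the following [8, Theorem 2].

**THEOREM A.** *A Kakutani map from a nonempty convex subset $X$ of a Hausdorff locally convex vector space into a compact subset of $X$ has a fixed point.*

Our proof uses a minimal closed convex invariant set, a device familiar from Kirk's theorem [16]. We show that one net of approximate fixed points converges to *every* point of such a set.

**THEOREM 1.** *Let $X$ be a locally convex barycentric space and let $K$ be a compact subset of $X$. Suppose*

(a) *$S:X\to2^X$ is a Kakutani map with $S(X)\subset K$;*

(b) *either $K$ or $X$ is sober.*

*Then*

(i) *$S$ has a fixed point $\hat y$, which can be chosen so that $S(\hat y)\cap\operatorname{cl}\{\hat y\}=\{\hat y\}$;*

(ii) *the set of all fixed points of $S$ is compact.*

*Proof.* We may assume that $K$ is sober. Indeed, suppose $X$ is sober and put $K'=\{x:\operatorname{cl}\{x\}\cap K\ne\varnothing\}$. Every open set containing $K$ contains $K'$, so $K'$ is compact. If $A$ is irreducible and closed in $K'$, the generic point of its closure in $X$ belongs to $K'$, and hence to $A$. Thus $K'$ is sober, and we replace $K$ by $K'$.

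Call a set $M\subset X$ *viable* if it is nonempty, closed and convex, and $S(x)\cap M\neq\varnothing$ for every $x\in M$. The space $X$ is viable. We prove that every viable set contains a point as in (i).

*Step 1.* Suppose that $y_\alpha\in S(x_\alpha)$, that the net $(y_\alpha)$ is universal, and that each of its limits is also a limit of $(x_\alpha)$. We claim that the set $L$ of limits of $(y_\alpha)$ is viable.

It is closed and convex by Lemma 1(ii), and nonempty because $y_\alpha\in K$. Let $a\in L$. Since $x_\alpha\to a$, the net $(y_\alpha)$ is eventually in every neighborhood of the compact set $S(a)$. Hence $S(a)\cap L\ne\varnothing$.

*Step 2.* Every viable set meets $K$, so a chain of viable sets has nonempty intersection. This intersection is viable because the values of $S$ are compact. By Zorn's lemma, a given viable set contains a minimal one, say $M$.

The map $x\mapsto S(x)\cap M$ is a Kakutani map of $M$ into itself, since $S(x)\cap M\subset U$ is equivalent to $S(x)\subset U\cup(X\setminus M)$. Apply Lemma 4 in $M$ to every finite family of convex subsets of $M$. Direct these families by inclusion and pass to a universal subnet. We obtain $x_\alpha\in M$ and $y_\alpha\in S(x_\alpha)\cap M$ such that, for each convex $C\subset M$, eventually
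$$y_\alpha\in\operatorname{int}_MC\quad\Longrightarrow\quad x_\alpha\in C .$$
All limits of $(y_\alpha)$ lie in $M$, and by local convexity they are limits of $(x_\alpha)$. By Step 1 they form a viable set. Minimality now gives
$$y_\alpha\to a\qquad\text{for every }a\in M. \tag{1}$$

*Step 3.* Since $y_\alpha\in K\cap M$, it follows from (1) that $K\cap M$ is irreducible. It is closed in $K$, so there is $m\in K\cap M$ with $K\cap M\subset\operatorname{cl}\{m\}$.

Take any $y\in S(m)\cap M$. Then $y\in\operatorname{cl}\{m\}$. We claim that the closed convex set $\operatorname{cl}\{y\}\subset M$ is viable. Otherwise the open set
$$\{x:S(x)\cap\operatorname{cl}\{y\}=\varnothing\}$$
meets $\operatorname{cl}\{y\}\subset\operatorname{cl}\{m\}$. It then contains $m$, which contradicts $y\in S(m)$.

By minimality, $\operatorname{cl}\{y\}=M\ni m$. The points $y$ and $m$ of the sober space $K$ therefore have the same closure, and $y=m$. Thus $S(m)\cap M=\{m\}$ and $M=\operatorname{cl}\{m\}$, which proves (i).

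*Step 4.* Let $(y_\alpha)$ be a universal net of fixed points. By Step 1 with $x_\alpha=y_\alpha$, its limit set is viable, and so contains a fixed point. This proves (ii). ∎

Theorem 1 contains Theorem A. It also contains the existence part of Kleene's theorem for Scott-continuous maps of a continuous lattice. With the Scott topology such a lattice is compact and sober, and its join is jointly continuous [6]. The rule $\sum t_ix_i=\bigvee\{x_i:t_i>0\}$ makes it a barycentric space in which all open sets are convex.

The following examples show the scope of the hypotheses.

**EXAMPLE 1.** Let $X$ consist of the probability vectors $(x_a,x_b,x_1,x_2,\dots)$. Give it the coarsest topology making each $x_n$ continuous and $x_a,x_b$ upper semi-continuous. This is a locally convex barycentric space. It is compact: take the coordinatewise limit of a universal net and add the missing mass to $x_a$.

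On an irreducible set each $x_n$ is constant. Such a set lies in a segment with its usual topology and is therefore a point. Thus $X$ is sober and its points are closed. Nevertheless the unit vectors $e_n$ converge to every point of the segment $[e_a,e_b]$. Theorem 1 applies, although $X$ is not Hausdorff and the relation $x\in\operatorname{cl}\{y\}$ provides no order along which to iterate.

**EXAMPLE 2.** Let $X$ consist of the probability vectors $(x_1,x_2,\dots)$, with the topology generated by the sets $\{x_n<c\}$. This is a compact, locally convex barycentric $T_1$ space. The continuous affine map $x\mapsto(0,x_1,x_2,\dots)$ has no fixed point. Hence the $T_1$ axiom cannot replace sobriety.

**EXAMPLE 3.** The interval $[0,1]$ with the endpoint $0$ doubled is compact, sober, contractible and locally homeomorphic to an interval. The continuous map which halves each $t>0$ and exchanges the two origins has no fixed point. Hence convexity cannot be replaced by contractibility and local contractibility.

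## 4. NECESSITY OF SOBRIETY

Example 2 is an instance of a general fact.

**THEOREM 2.** *Let $X$ be a compact, second countable, locally convex barycentric $T_0$ space. The following are equivalent:*

(a) *$X$ is sober;*

(b) *for every nonempty closed convex $M\subset X$, every Kakutani map $M\to2^M$ has a fixed point.*

*Proof.* Theorem 1 shows that (a) implies (b). Assume (b), and fix a countable base of $X$.

*Step 1.* Let $M$ be closed and convex. Suppose that $Q_1\supset Q_2\supset\cdots$ are nonempty compact convex subsets of $M$, and that every open set meeting $M$ contains some $Q_n$. We claim that $M$ has a generic point.

List the basic open sets meeting $M$ as $B_1,B_2,\dots$, with repetitions if necessary. Put $U_0=M$ and $U_n=M\cap B_1\cap\dots\cap B_n$. Passing to a subsequence, we may assume $Q_n\subset U_n$.

If $M$ has no generic point, then $\bigcap U_n=\varnothing$. For $x\in M$ let $n(x)$ be the least $n$ with $x\notin U_n$, and put $S(x)=Q_{n(x)}$. For $x'$ in the neighborhood $U_{n(x)-1}$ of $x$ we have $S(x')\subset S(x)$. Thus $S$ is a Kakutani map without fixed points, contrary to (b).

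Now let $M$ be any irreducible closed set. It is compact, and convex by Lemma 1(ii). Choosing $x_k\in M\cap B_1\cap\dots\cap B_k$ gives a sequence converging to every point of $M$. We shall construct the sets $Q_n$ from infinite convex combinations of this sequence. By Wallace's theorem, for every open $U$ and $a\in U$ there are a convex neighborhood $V$ of $a$ and $\varepsilon>0$ with
$$(1-t)V+tM\subset U\qquad(0\le t\le\varepsilon). \tag{2}$$

*Step 2.* For a probability vector $\ell=(\ell_1,\ell_2,\dots)$ put
$$r_m(\ell)=\sum_{k>m}\ell_k,\qquad A_m(\ell)=\Big\{\sum_{k\le m}\ell_kx_k+r_m(\ell)w:w\in M\Big\}.$$
The $A_m(\ell)$ are decreasing compact convex subsets of $M$. Let $L(\ell)\subset M$ be the limit set of this filter base. It is closed and convex.

We show that $L(\ell)$ meets each $A_m(\ell)$. For large $j$, let $s_j$ be the combination of $x_1,\dots,x_j$ with weights $\ell_k/(1-r_j(\ell))$. Then
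$$s_j\in A_j(\ell)=(1-r_j(\ell))s_j+r_j(\ell)M. \tag{3}$$
The sequence $(s_j)$ has a cluster point $a\in A_m(\ell)$. Given an open $U\ni a$, take $V,\varepsilon$ as in (2). For some $j$ we have both $s_j\in V$ and $r_j(\ell)\le\varepsilon$, so $A_j(\ell)\subset U$. Hence $a\in L(\ell)$.

Step 1, applied to the sets $A_m(\ell)\cap L(\ell)$, gives a generic point $b(\ell)$ of $L(\ell)$. For every open $U$,
$$b(\ell)\in U\iff U\cap L(\ell)\ne\varnothing\iff A_m(\ell)\subset U\text{ for all large }m. \tag{4}$$

*Step 3.* The map $b$ is affine. Let $\ell=(1-t)\ell'+t\ell''$ and $z=(1-t)b(\ell')+tb(\ell'')$. Convexity of $M$ gives
$$A_m(\ell)=(1-t)A_m(\ell')+tA_m(\ell'').$$
If an open set $U$ contains $z$, joint continuity and (4) show that it contains $b(\ell)$.

Conversely, suppose $b(\ell)\in U$, and take $m$ with $A_m(\ell)\subset U$. Choose $a'\in A_m(\ell')\cap L(\ell')$ and $a''\in A_m(\ell'')\cap L(\ell'')$. The point $(1-t)a'+ta''$ lies in $U$, and by continuity it lies in $\operatorname{cl}\{z\}$. Hence $z\in U$. Since $X$ is $T_0$, $z=b(\ell)$.

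*Step 4.* Put $Q_n=\{b(\ell):\ell_k=0\text{ for }k<n\}$. These are decreasing nonempty convex subsets of $M$. If $U$ is open and $a\in U\cap M$, take $V$ as in (2) and $n$ with $x_k\in V$ for all $k\ge n$. By (3) and (4), $Q_n\subset U$.

It remains to prove that $Q_n$ is compact. By second countability, sequential compactness suffices. Let $\ell^1,\ell^2,\dots$ be probability vectors vanishing below the index $n$. After passing to a subsequence, they converge coordinatewise to a vector $\lambda$ of total mass $1-d$. Put $\ell=\lambda+de_n$. We show that $b(\ell^i)\to b(\ell)$.

Let $U\ni b(\ell)$ be open, and take $m\ge n$ with $A_m(\ell)\subset U$. Wallace's theorem gives a convex neighborhood $V$ of $x_n$ and an open neighborhood $G$ of $(\lambda_1,\dots,\lambda_m,d,\sum_{k>m}\lambda_k)$ in $\Delta_{m+1}$ such that
$$\sum_{k\le m}\mu_kx_k+\alpha V+\beta M\subset U\qquad\text{for }(\mu_1,\dots,\mu_m,\alpha,\beta)\in G. \tag{5}$$
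Choose $q>m$ so large that $x_k\in V$ for $k>q$ and
$$\Big(\lambda_1,\dots,\lambda_m,\ 1-\sum_{k\le q}\lambda_k,\ \sum_{m<k\le q}\lambda_k\Big)\in G.$$
For large $i$ the same holds with $\ell^i$ in place of $\lambda$. For such $i$ and all sufficiently large $j$,
$$\Big(\ell^i_1,\dots,\ell^i_m,\ \sum_{q<k\le j}\ell^i_k,\ \sum_{m<k\le q}\ell^i_k+r_j(\ell^i)\Big)\in G .$$
Now (5) gives $A_j(\ell^i)\subset U$, and (4) gives $b(\ell^i)\in U$.

By Step 1, $M$ has a generic point. It is unique because $X$ is $T_0$. ∎

The passage from nested compact sets to generic points resembles the theorem that first countable well-filtered spaces are sober [21]. Here only convex compact sets are available, which is why Steps 2–4 are needed.

Second countability cannot simply be omitted. Give the set $\omega_1$ of countable ordinals the maximum as its convex operation, and take the rays $(\alpha,\omega_1)$ as its nontrivial open sets. This space satisfies the other hypotheses of Theorem 2 and is not sober. Its proper closed subsets are sober. For a Kakutani map $S$ on the whole space, $f=\min S$ is continuous and $\sup_nf^n(0)$ is a fixed point. Thus (b) holds.

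## 5. ORDERED BANACH SPACES AND VALUATIONS

In the first application, continuity and compactness are required from below only.

**THEOREM 3.** *Let $E$ be a real Banach space with open unit ball $B$, let $P$ be a closed convex cone with $P\cap(-P)=\{0\}$, and let $X\subset E$ be nonempty, weakly compact and convex. Suppose that $S:X\to2^X$ satisfies the following:*

(a) *each $S(x)$ is convex and norm compact;*

(b) *for every $x\in X$ and $\varepsilon>0$ there is $\delta>0$ such that $S(x')\subset S(x)+\varepsilon B+P$ for all $x'\in X\cap(x+\delta B+P)$;*

(c) *$S(X)\subset C+P$ for some norm compact set $C\subset X$.*

*Then there is $\hat y\in X$ with $S(\hat y)\cap(\hat y-P)=\{\hat y\}$.*

*Proof.* The function $p(x)=\operatorname{dist}(x,P)$ is sublinear and at most $\|x\|$. Topologize $X$ by the convex basic open sets
$$\{x'\in X:p(x'-x)<\varepsilon\}=X\cap(x+\varepsilon B+P).$$
This topology is coarser than the norm topology, and $\operatorname{cl}\{y\}=X\cap(y-P)$. In particular it is $T_0$. Convex combinations are jointly continuous, because
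$$p\big((1-t')x'+t'y'-(1-t)x-ty\big)\le p(x'-x)+p(y'-y)+|t'-t|\,\|y-x\|.$$

Let $M$ be irreducible and closed. It is convex and norm closed, hence weakly compact. The weakly closed sets $\{x\in M:p(x-a)\le\varepsilon\}$, for $a\in M$ and $\varepsilon>0$, have the finite intersection property by irreducibility. A common point is generic for $M$. Thus $X$ is sober.

The set $K=X\cap(C+P)$ is compact, since every open set containing $C$ contains $K$. By (a), an open set containing $S(x)$ contains $X\cap(S(x)+\varepsilon B+P)$ for some $\varepsilon>0$. Hence (b) gives upper semi-continuity, and Theorem 1 applies. ∎

For single-valued $S$ and $P=\{0\}$ this is Schauder's theorem. For single-valued $S$ and $C$ consisting of a least element of $X$, it is a form of Kantorovich's monotone iteration theorem [12]. In general it gives a point that is minimal in its own constraint set, with no lower semi-continuity of $S$.

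When $X$ is norm compact, one can instead apply Theorem A to $x\mapsto X\cap(S(x)+P)$ and take a minimal fixed point. Hypothesis (c) does not provide the compact range needed for that argument.

A *valuation* on a nonempty space $Y$ will mean an increasing function $\nu$ on its open sets with $\nu(\varnothing)=0$, $\nu(Y)=1$ and
$$\nu(U)+\nu(V)=\nu(U\cup V)+\nu(U\cap V).$$
It is *continuous* if $\nu(\bigcup U_i)=\sup\nu(U_i)$ for every directed family. Let $\mathcal V(Y)$ be the set of continuous valuations, with the topology generated by the sets $\{\nu:\nu(U)>c\}$.

**THEOREM 4.** *Let $Y$ be any nonempty compact space. Then every Kakutani map of $\mathcal V(Y)$ into itself has a fixed point.*

*Proof.* The generating sets are convex, and $(1-t)\nu(U)+t\nu'(U)$ is lower semi-continuous in $(t,\nu,\nu')$. So $\mathcal V(Y)$ is a locally convex barycentric $T_0$ space.

Sobriety is known (compare [7]), and we recall the argument. If $M$ is irreducible and closed, put $\nu(U)=\sup_{\mu\in M}\mu(U)$. Along the filter base of nonempty relatively open subsets of $M$, we have $\mu(U)\to\nu(U)$ for each $U$. Hence $\nu$ is a valuation. It is continuous, as suprema commute, and it is generic for $M$.

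We prove compactness. The set of all valuations is compact under pointwise convergence. A universal net in $\mathcal V(Y)$ therefore has a pointwise limit $\mu$, and it converges in $\mathcal V(Y)$ to every continuous valuation below $\mu$. By Zorn's lemma there is a minimal valuation $\nu\le\mu$. It suffices to show that $\nu$ is continuous.

Fix an open set $U$, and put
$$c=\sup\{1-\nu(V):V\text{ open},\ U\cup V=Y\}.$$
Let $\mathcal F$ be a finite family of open sets containing $U$. Every valuation extends to a finitely additive probability on the algebra generated by the open sets [9]. Hence $\nu$ agrees with some $\sum t_i\delta_{y_i}$ on the open sets in the finite algebra generated by $\mathcal F$.

For $z\notin U$ let $N_z$ be the intersection of the members of $\mathcal F\cup\{Y\}$ containing $z$. Put $V=\bigcup_{z\notin U}N_z$. This open set belongs to the finite algebra, and $U\cup V=Y$. Replace each $y_i\in V$ by a point $z\notin U$ with $y_i\in N_z$. The resulting valuation $\nu_{\mathcal F}$ satisfies
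$$\nu_{\mathcal F}\le\nu\text{ on }\mathcal F,\qquad \nu_{\mathcal F}(U)\le1-\nu(V)\le c.$$
A pointwise cluster point of $(\nu_{\mathcal F})$ lies below $\nu$ and so equals $\nu$. Thus $\nu(U)\le c$.

If $U$ is a directed union of open sets $U_i$ and $U\cup V=Y$, compactness gives $U_i\cup V=Y$ for some $i$. Then $1-\nu(V)\le\nu(U_i)$. Consequently $\nu(U)\le\sup\nu(U_i)$, and $\nu$ is continuous. Theorem 1 now applies. ∎

In particular, every continuous self-map of a nonempty compact space has an invariant continuous valuation. For Hausdorff spaces this is the Krylov–Bogolyubov theorem.

## 6. GENERALIZED QUASI-VARIATIONAL INEQUALITIES

Upper semi-continuity of the constraint does not by itself give a solution. On $X=[0,1]$ let $S(0)=[0,1]$, $S(y)=\{0\}$ for $y>0$, $T\equiv\{-1\}$ and $h\equiv0$. The only fixed point of $S$ is $0$, and the inequality fails there at $x=1$. This contradicts [4, Theorem 6], whose proof uses a solution map that need not have closed graph. Related statements were refuted by Cubiotti [3].

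Condition (d) below, a two-variable relative of the openness condition of Shih and Tan [18], supplies the missing closedness. The argument of [4] then works without a Hausdorff topology or a vector topology.

Let $E,F$ be real or complex vector spaces with a bilinear pairing. For a convex set $X\subset E$, a map $T:X\to2^F$ and a function $h:X\to\mathbb R$, write
$$\phi(x,y)=\sup_{u\in T(x)}\operatorname{Re}\langle u,y-x\rangle+h(y)-h(x),$$
$$\psi(x,y)=\inf_{w\in T(y)}\operatorname{Re}\langle w,y-x\rangle+h(y)-h(x).$$

**THEOREM 5.** *Let $X$ carry a topology making it a locally convex barycentric space. Suppose*

(a) *$S:X\to2^X$ is a Kakutani map with values in a compact sober subspace $K$;*

(b) *$h$ is convex, and $\operatorname{Re}\langle u,\cdot\rangle+h$ is lower semi-continuous for each $u\in T(X)$;*

(c) *$T$ is lower semi-continuous from each line segment, with its usual topology, to the weak topology $\sigma(F,E)$, and $\phi(x,y)>0$ implies $\psi(x,y)>0$;*

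(d) *the set $\Omega=\{(z,y):\phi(x,y)>0\text{ for some }x\in S(z)\}$ is open in $X\times X$.*

*Then there is $\hat y\in K$ such that*

(i) *$\hat y\in S(\hat y)$, and*

(ii) *$\sup_{w\in T(\hat y)}\operatorname{Re}\langle w,\hat y-x\rangle\le h(x)-h(\hat y)$ for all $x\in S(\hat y)$.*

*Proof.* By (b), the sets $D_x=\{y:\phi(x,y)\le0\}$ are closed and convex. Hence
$$G(z)=S(z)\cap\bigcap_{x\in S(z)}D_x=\{y\in S(z):(z,y)\notin\Omega\}$$
is compact and convex.

It is nonempty by Fan's argument [5]. A convex combination $y$ of $x_0,\dots,x_n$ lies in some $D_{x_i}$, for otherwise (c) and the concavity of $\psi(\cdot,y)$ give $\psi(y,y)>0$. The Knaster–Kuratowski–Mazurkiewicz lemma, applied to the preimages of the $D_{x_i}$ in $\Delta_n$, gives a point of $\operatorname{co}\{x_0,\dots,x_n\}$ lying in all of them. Compactness of $S(z)$ yields $G(z)\ne\varnothing$.

If $G(z)\subset U$ with $U$ open, then $\{z\}\times S(z)$ lies in the open set $\Omega\cup(X\times U)$. Wallace's theorem and upper semi-continuity of $S$ give $G(z')\subset U$ for $z'$ near $z$. Thus $G$ is a Kakutani map, and Theorem 1 gives $\hat y\in G(\hat y)$.

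We finish as in [4, Lemma 3]. Let $x\in S(\hat y)$ and $x_t=(1-t)\hat y+tx$, where $0<t\le1$. Since $\phi(x_t,\hat y)\le0$ and $h$ is convex,
$$\operatorname{Re}\langle u,\hat y-x\rangle\le h(x)-h(\hat y)\qquad\text{for all }u\in T(x_t).$$
The set of $u$ satisfying this inequality is weakly closed. By lower semi-continuity along the segment, it contains $T(\hat y)$. ∎

In the second result, order replaces condition (d). Let $E$ be a real reflexive Banach space which is a vector lattice with closed positive cone $P$. Let $T:E\to E^*$ satisfy, for some $0<c\le L$,
$$\langle Tu-Tv,u-v\rangle\ge c\|u-v\|^2,\qquad\|Tu-Tv\|\le L\|u-v\|, \tag{6}$$
$$\langle Tu-Tv,(u-v)^+\rangle>0\quad\text{whenever }(u-v)^+\ne0. \tag{7}$$
The operator $u\mapsto-\Delta u-f$ on $H^1_0$ of a bounded domain is an example.

By (6), every nonempty closed convex set $A$ contains exactly one point $v(A)$ with $\langle Tv(A),v(A)-x\rangle\le0$ for all $x\in A$ [15, Chap. III]. Put $u_0=v(E)$, so that $Tu_0=0$. Let $B_r$ be the closed ball of radius $r$ about $u_0$. Write $A\preceq A'$ if $a\wedge a'\in A$ and $a\vee a'\in A'$ for all $a\in A$ and $a'\in A'$.

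**THEOREM 6.** *Let $E$ and $T$ be as above, $r>0$ and $X=B_{Lr/c}$. Suppose that $S:X\to2^E$ satisfies the following:*

(a) *each $S(y)$ is closed and convex and meets $B_r$;*

(b) *if $y_n,y\in X$ and $\operatorname{dist}(y_n-y,P)\to0$, there are $e_n\to0$ with $S(y)+e_n\preceq S(y_n)$;*

(c) *there are a closed convex set $D$ and a norm compact set $C$ such that $D+e$ meets $B_r$ for every $e\in C$, and for every $y\in X$ some $e\in C$ satisfies $D+e\preceq S(y)$.*

*Then there is $\hat y\in X$ such that*

(i) *$\hat y\in S(\hat y)$, and*

(ii) *$\langle T\hat y,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

*Proof.* We use three standard properties of $v$.

First, if $a\in A\cap B_r$ and $u=v(A)$, then
$$c\|u-u_0\|^2\le\langle Tu,u-u_0\rangle\le\langle Tu,a-u_0\rangle\le Lr\|u-u_0\|.$$
Hence $v(A)\in X$.

Second, let $A\preceq A'$, $u=v(A)$ and $u'=v(A')$. Testing with $u\wedge u'$ and $u\vee u'$ gives $\langle Tu-Tu',(u-u')^+\rangle\le0$. By (7), $u\le u'$.

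Third, $e\mapsto v(A+e)$ is norm continuous. Indeed, $a=v(A+e)-e$ and $a'=v(A+e')-e'$ satisfy $\langle T(a+e)-T(a'+e'),a-a'\rangle\le0$. By (6), $c\|a-a'\|\le L\|e-e'\|$.

Now put $f(y)=v(S(y))$. By (a), $f$ maps $X$ into $X$. In the situation of (b),
$$f(y_n)\ge v(S(y)+e_n)\to f(y),$$
so $\operatorname{dist}(f(y_n)-f(y),P)\to0$. This gives condition (b) of Theorem 3. By (c), $f(X)\subset C'+P$, where $C'=\{v(D+e):e\in C\}$ is a norm compact subset of $X$. Theorem 3 yields $\hat y=f(\hat y)$, which is the assertion. ∎

*Remark 1.* Condition (d) of Theorem 5 holds if $S$ is also lower semi-continuous and $\phi$ is lower semi-continuous on $X\times X$.

*Remark 2.* Condition (b) of Theorem 6 holds for the order intervals $S(y)=[\Psi(y),\Psi(y)+g]$, $g\ge0$, provided that $\operatorname{dist}(y_n-y,P)\to0$ implies $\operatorname{dist}(\Psi(y_n)-\Psi(y),P)\to0$. For $E=\mathbb R$ this allows every left-continuous nondecreasing $\Psi$. At a jump of $\Psi$, the map $S$ is neither upper nor lower semi-continuous in the usual topology.

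*Remark 3.* The comparison step in Theorem 6 comes from the order method of Tartar [20]. That method needs no continuity of the constraints, but starts from a subsolution and a supersolution. Theorem 6 assumes neither, and uses continuity and compactness from below on an invariant ball.
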